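# Learning from Few Examples Is Easier in the Property Specification Language than in LTL

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of learning a smallest temporal formula from a few long examples. The Property Specification Language (PSL) extends Linear Temporal Logic (LTL), so one expects its formulas to be at least as hard to learn. We show that the opposite is true. From polylogarithmically many examples, a minimal PSL formula can be computed in quasi-polynomial time. For LTL, no quasi-polynomial algorithm comes within a factor of $2^{(\log L)^{1/2-\varepsilon}}$ of the minimum on samples of size $L$, even with only two examples, unless NP has quasi-polynomial algorithms.

The exponent $1/2$ is optimal: for polylogarithmically many examples, we give a polynomial-time LTL learner with factor $2^{O(\sqrt{\log L\log\log L})}$. We also show that PSL learning takes polynomial time if the numbers of examples and propositions are fixed and the examples have short loops. The bound on the propositions cannot be dropped unless FPT = W[1].

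## 1 Introduction

Explaining why one run of a system failed while another succeeded is a basic task in debugging. The data then consists of very few executions, each of which may be long and may record many signals. A small temporal formula that holds on the good runs and fails on the bad ones is a natural explanation.

Neider and Gavran [2018] showed how to learn minimal LTL formulas with a SAT solver. Roy, Fisman, and Neider [2020] extended this approach to PSL, which adds regular expressions to LTL. They observed that, already on two examples, PSL formulas can be arbitrarily smaller than LTL formulas. They were also surprised to find their PSL learner only moderately slower than the LTL learner, and occasionally faster.

This raises a question that appears not to have been asked: can the richer logic be *inherently* easier to learn? **The main contribution of this paper is a proof that it is when examples are few, together with a nearly tight measure of how hard LTL is in this case.** For samples of size $L$ with two examples, we show the following.

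1. A minimal PSL formula can be found in time $L^{O(\log L)}$ (Theorem 1), but not in polynomial time unless FPT = W[1] (Theorem 4).
2. A minimal LTL formula cannot be approximated within $2^{(\log L)^{1/2-\varepsilon}}$ in quasi-polynomial time, unless NP has quasi-polynomial algorithms (Theorem 3).
3. A minimal LTL formula can be approximated within $2^{O(\sqrt{\log L\log\log L})}$ in polynomial time (Theorem 2).

Both algorithms extend to polylogarithmically many examples. With a fixed number of examples and propositions, the PSL learner even runs in polynomial time on finite traces that are padded with a constant symbol. Our reduction for LTL has quasi-polynomial size, and we show that no polynomial reduction can replace it under the Exponential Time Hypothesis (Corollary 1).

Proofs that are not given in the main text appear in the appendix.

**Related Work.** Three lines of research are close to this paper.

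The first is the complexity of learning temporal formulas. Fijalkow and Lagarde [2021] and Mascle et al. [2023] study fragments of LTL without until. They obtain NP-completeness, as well as constant and logarithmic bounds on approximability for particular fragments. Bordais et al. [2025] prove NP-completeness for full LTL in the setting we use, where shared subformulas count once and the propositions are part of the input. These reductions use a growing number of examples. We borrow from them the idea of bounding the size of a formula by the number of propositions it must mention.

The second is the separation of two objects. Martens and Groote [2023] show that minimal Hennessy–Milner formulas distinguishing two states of a branching system are NP-hard to compute. For two words of length $n$, Currie et al. [1999] show that context-free grammars of size $O(\log n)$ suffice and that size $\Omega(\log n/\log\log n)$ can be necessary. Our Proposition 1 reuses their counting argument, together with the standard device of counting modulo small primes (see Demaine et al. [2011]).

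The third is the combinatorics behind our LTL results. That small LTL formulas cannot count repetitions goes back to Wolper [1981]; see also Kučera and Strejček [2005]. Our reduction is modeled on picture-hanging puzzles [Demaine et al., 2014], which encode monotone formulas in free groups. Words have no inverses, so we replace commutators by long repetitions. Our approximation algorithm thins out a set of markers in the spirit of deterministic coin tossing [Cole and Vishkin, 1986] and recompression [Jeż, 2016]. Those methods compare whole symbols, which a small formula over many propositions cannot afford.

## 2 Preliminaries

**Alphabets and Words.** Words are over $2^{\mathcal P}$ for a finite set $\mathcal P$ of propositions, and positions start at $0$. An ultimately periodic word $uv^\omega$ is given by $u$ and its nonempty *loop* $v$. Its *loop positions* are $|u|,\dots,|uv|-1$. Logarithms have base 2 unless indicated.

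**Linear Temporal Logic.** LTL formulas are built from propositions using $\neg,\vee,\mathsf X,\mathsf U$, with the usual semantics and the usual abbreviations $tt,\wedge,\to,\leftrightarrow,\mathsf F,\mathsf G$. A formula $\mu$ *holds at* a position if the suffix starting there satisfies it, in which case we speak of a *$\mu$-position*. The formula
$$\mathsf X_\mu\varphi := \mathsf X(\neg\mu\ \mathsf U\ (\mu\wedge\varphi))$$
says that there is a strictly later $\mu$-position and that $\varphi$ holds at the first one.

**Property Specification Language.** We use the core fragment of Roy et al. [2020]. Regular expressions are built from the empty word and propositional formulas using $+$, $\circ$, and ${}^*$. PSL adds to LTL the formulas $\rho\mapsto\varphi$. Such a formula holds at position $i$ if $\varphi$ holds at the last position of every nonempty infix that starts at $i$ and matches $\rho$. PSL formulas translate effectively into Büchi automata [Armoni et al., 2002].

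As in Roy et al. [2020], the *size* of a formula is the number of its distinct subformulas and subexpressions, that is, the number of nodes of its syntax DAG.

**Repetitions.** Fix $K\ge1$. For infinite words, write $\gamma\sim\gamma'$ if they satisfy the same LTL formulas of size at most $K$. For nonempty finite words, write $x\equiv y$ if $x\gamma\sim y\gamma$ for all $\gamma$. We use the following standard facts.

**Lemma 1.**

(a) *If $\gamma\sim\gamma'$, then $z\gamma\sim z\gamma'$ for every finite word $z$. Hence, $\equiv$ is a congruence.*

(b) *$w^K\equiv w^{K+1}$ for every nonempty finite word $w$.*

(c) *If $x\equiv y$, then $x^\omega\sim y^\omega$.*

**Complexity.** QP is the class of problems solvable in time $2^{(\log L)^{O(1)}}$ on inputs of size $L$. Our lower bounds assume NP $\not\subseteq$ QP or FPT $\ne$ W[1]. Both follow from the Exponential Time Hypothesis (ETH).

## 3 The Learning Problem

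A *sample* consists of two disjoint, nonempty, finite sets of ultimately periodic words, the positive and the negative examples. A formula is *consistent* with the sample if it is satisfied by all positive and no negative examples. The task is to compute a consistent formula of minimal size. We denote this size by $\mathrm{opt}_{\mathrm{LTL}}$ or $\mathrm{opt}_{\mathrm{PSL}}$, depending on the logic.

Throughout, $m$ is the number of examples, and all examples satisfy $|uv|\le n$ and $|v|\le\ell\le n$, where $n\ge4$. The set $\mathcal P$ is part of the input, and the *size* of the sample is $L=mn|\mathcal P|$.

A formula *separates* two words if exactly one of them satisfies it. For small $m$, it is enough to separate pairs.

**Observation 1.** *If each positive example is separated from each negative example by a formula of size at most $s$, then a consistent formula of size $O(ms)$ can be assembled from at most $m-1$ of these formulas.*

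Indeed, take a formula $\psi$ separating some positive from some negative example, and split the examples according to $\psi$. Treat both parts recursively, using $tt$ or $\neg tt$ for a part with only one kind of example. Then combine the results as $(\psi\wedge\varphi_1)\vee(\neg\psi\wedge\varphi_0)$.

Separating two words can require an LTL formula of size $\Omega(n)$ [Roy et al., 2020, Proposition 1]. In PSL, no pair of words is expensive.

**Proposition 1.** *Any two distinct examples are separated by a PSL formula of size $O(\log n/\log\log n+\log\ell)$. The first term is necessary even for one proposition and $\ell=1$.*

## 4 The Learning Algorithms

**Learning PSL Formulas.** By Proposition 1, a search through formulas of increasing size stops very early.

**Theorem 1.** *A minimal consistent PSL formula can be computed in time $L^{O(m\log n)}$. For fixed $m$ and $|\mathcal P|$, the time is $n^{O(\log\log n)}$, and it is polynomial if in addition $\ell\le n^{O(1/\log\log n)}$.*

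*Proof.* There are at most $(|\mathcal P|+O(s^2))^s$ syntax DAGs with at most $s$ nodes. A regular expression in such a DAG unfolds into a tree with fewer than $2^s$ nodes, so it has a nondeterministic automaton with $O(2^s)$ states. We evaluate a candidate bottom-up on the first $|uv|$ positions of each example. For $\rho\mapsto\varphi$, this is a reachability question in the product of the automaton with the example. One candidate thus takes time $2^{O(s)}L^{O(1)}$. By Observation 1 and Proposition 1, the search ends at some $s=O(m(\log n/\log\log n+\log\ell))$, which gives all three bounds. ∎

**Learning LTL Formulas.** For LTL we settle for an approximation.

**Theorem 2.** *A consistent LTL formula of size at most $m\cdot2^{O(\sqrt{\log n\log\log n})}\cdot\mathrm{opt}_{\mathrm{LTL}}$ can be computed in polynomial time.*

**Corollary 1.** *For every fixed $\delta\in(0,1)$, a minimal LTL formula for two examples can be approximated within $(\log n)^{O(1/\delta)}$ in time $2^{O(L^\delta)}$. Hence, under ETH, approximation within a factor that grows faster than every power of $\log L$ is not NP-hard under polynomial-time reductions.*

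Both follow from the next lemma, whose size bound does not depend on the number of propositions.

**Lemma 2.** *There are a constant $c$ and an algorithm that, given two examples $\alpha,\beta$ and an integer $K\ge2$, does one of the following:*

- *it returns a separating LTL formula of size at most $K\,(c\log n)^{3+4\log_K n}$; or*
- *it correctly reports that no LTL formula of size at most $K$ separates $\alpha$ and $\beta$.*

*Its running time is polynomial in $n$, $|\mathcal P|$, and this size bound.*

The rest of this section describes the core of this algorithm. We fix $\alpha,\beta$, and $K$. All formulas are stored in one growing DAG, and the *cost* of a step is the number of nodes it creates.

**Similar Words.** Let $\mathcal F$ be the set of nonempty infixes of $\alpha$ or $\beta$ of length at most $n$. It contains at most $2n^2$ words. Let $\approx$ be the least equivalence relation on $\mathcal F$ such that, for all $x,y\in\mathcal F$:

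- **(R1)** if $x=x_1x_2$ and $y=y_1y_2$ with $x_1\approx y_1$ and $x_2\approx y_2$, then $x\approx y$;
- **(R2)** if, for some $r\in\mathcal F$, each of $x$ and $y$ is a concatenation of at least $K$ words that are $\approx r$, then $x\approx y$.

We compute $\approx$ in polynomial time by merging classes until no rule applies, testing (R2) by dynamic programming. By Lemma 1, $x\approx y$ implies $x\equiv y$.

**Tasks.** A *segment* is an interval $[i,j)$ of positions of $\alpha$ or $\beta$ with $1\le j-i\le n$. We identify it with its infix when applying $\approx$. Its *start* is $i$, its *center* is $i+\lfloor(j-i)/2\rfloor$, and its *inner* positions are those strictly between $i$ and $j$. A formula $\eta$ *closes* the segment if $j$ is the first $\eta$-position greater than $i$.

A *task* $(x,y,\eta)$ consists of two segments $x\not\approx y$, possibly in the same word, that are both closed by $\eta$. Its *weight* is $|x||y|$. A *solution* is an LTL formula that holds at exactly one of the two starts.

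Cutting $x$ or $y$ at its inner $\mu$-positions yields its *$\mu$-blocks*, each of which is closed by $\mu\vee\eta$. The block containing the center is *central*. If one segment has exactly $k$ blocks and the other has more, then $(\mathsf X_{\mu\vee\eta})^k\eta$ is a solution of cost $O(k)$. We call this *counting*.

To *reduce* a task means to replace it by another task whose solutions can be converted back. The cost of a reduction includes this conversion.

**Lemma 3 (Trimming with $\mu$).** *Given a task $(x,y,\eta)$ and a formula $\mu$, one can, at cost $O(K)$, solve the task or reduce it to a task $(x',y',\eta')$ such that*

(a) *$x'$ is a $\mu$-block of $x$ and $y'$ is a $\mu$-block of $y$; or*

(b) *both $x$ and $y$ have more than $2K$ $\mu$-blocks, and $x',y'$ arise from them by deleting the first $K$ and the last $K$ blocks.*

**Solving Tasks.** Algorithm 1 first builds ever sparser markers $\mu_0,\mu_1,\dots$ until $x$ has few blocks. It then descends through these markers to locate a difference.

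The markers distinguish only a handful of blocks near the centers, so the descent may get stuck in a long stretch of blocks that all look alike. If this stretch contains both centers, it is a true repetition, and counting suffices. Otherwise, the weight has halved. Building the markers needs recursive calls too, but each of those divides the weight by at least $K$.

> **Algorithm 1:** Solving a task $(x,y,\eta)$, where $|x|\le|y|$ (swap otherwise)
>
> 1. Set $\mu_0:=tt$ and $j:=0$.
> 2. While $x$ has more than $2K$ $\mu_j$-blocks:
>    - Choose $K$ consecutive $\mu_j$-blocks of $x$ that include the central one, and let $r_j$ be the shortest of them. Call a $\mu_j$-block *foreign* if it is $\not\approx r_j$.
>    - Let $\mathcal D_j$ contain the nearest foreign block on each side of $r_j$ in $x$, and the nearest foreign block on each side of the center of $y$, as far as these exist. The central block of $y$ counts for both sides.
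>    - Recursively solve $(r_j,b,\mu_j\vee\eta)$ for each $b\in\mathcal D_j$. Negate the solutions where needed and conjoin them into a formula $\kappa_j$ that holds at the start of $r_j$ and fails at the start of every $b\in\mathcal D_j$.
>    - Set $\nu_j:=\mu_j\wedge\neg(\kappa_j\leftrightarrow\mathsf X_{\mu_j}\kappa_j)$ and $\mu_{j+1}:=\nu_j\wedge\kappa_j$. Increase $j$.
> 3. Trim the task with $\mu_j$.
> 4. While $j>0$:
>    - Decrease $j$. Trim the current task with $\nu_j$, and then with $\mu_j$.
>    - If the last trimming has outcome (b), check whether the current segments contain the centers of $x$ and $y$, respectively. If both do, solve the task by $\kappa_j$ or by counting. Otherwise, solve it recursively.
> 5. Solve the current task by a proposition.
>
> As soon as the current task is solved, convert the solution back and return it.

**Lemma 4.** *Algorithm 1 solves every task at cost at most $K\,(c'\log n)^{2+4\log_K n}$, for a constant $c'$.*

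Appendix C proves Lemma 2 by reducing the separation of $\alpha$ and $\beta$ to $O(\log n)$ tasks.

## 5 Lower Bounds

We now show that the exponent $1/2$ in Theorem 2 is optimal and that Theorem 1 cannot be made polynomial in general.

**Theorem 3.** *Let $0<\varepsilon<1/2$. Unless NP $\subseteq$ QP, no quasi-polynomial algorithm always finds a consistent LTL formula of size at most $2^{(\log L)^{1/2-\varepsilon}}\cdot\mathrm{opt}_{\mathrm{LTL}}$, even for $m=2$ and $\ell=1$.*

**Theorem 4.** *Deciding whether $\mathrm{opt}_{\mathrm{PSL}}\le s$ is W[1]-hard for the parameter $s$, even for $m=2$ and $\ell=1$.*

Both proofs encode a monotone Boolean formula in a single pair of words. A set $Q$ of variables *satisfies* such a formula if the formula is true when exactly the variables in $Q$ are.

**Encoding Monotone Formulas.** A formula of *level 0* is a variable. A formula of *level $t$* is a nonempty disjunction $f=\bigvee_i(g_i\wedge g_i')$ in which all $g_i,g_i'$ have level $t-1$. As propositions we use the variables and three markers $a_t,b_t,e_t$ for each level $t\geq1$.

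Fix $E\ge1$. We define finite words $w_f^+$ and $w_f^-$. For a variable $p$, let $w_p^+=\{p\}$ and $w_p^-=\emptyset$, both of length one. At level $t$, write $[x,y]=\{a_t\}\,x\,\{b_t\}\,y$ and put
$$A_i=[w^+_{g_i},w^-_{g_i'}],\qquad B_i=[w^+_{g_i},w^+_{g_i'}],\qquad C_i=[w^-_{g_i},w^+_{g_i'}],$$
$$w_f^+=\Big(\prod_i A_i^E B_i^E C_i^E\Big)\{e_t\},\qquad w_f^-=\Big(\prod_i A_i^E C_i^E\Big)\{e_t\}.$$

A formula that confuses the two words for $g_i'$ sees $B_i$ as one more copy of $A_i$. A formula that confuses the two words for $g_i$ sees $B_i$ as one more copy of $C_i$. To notice $B_i$ without counting, it must tell both pairs apart.

Call a PSL formula *$E$-stable* if it separates no pair of words of the form $xw^E\gamma$ and $xw^{2E}\gamma$.

**Lemma 5.** *Let $f$ be a conjunction of disjunctions of conjunctions of variables, with $M$ occurrences of variables and at most $2^d$ conjuncts in each conjunction, where $d\ge1$. In time polynomial in $M(13E)^{2d+1}$, one can construct a sample with $m=2$ and $\ell=1$ such that:*

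1. *if $Q$ satisfies $f$, then some consistent LTL formula has size at most $2|Q|+c_0d$, where $c_0$ is a constant;*
2. *the variables occurring in any consistent $E$-stable PSL formula satisfy $f$.*

An LTL formula is $E$-stable as soon as $E$ reaches its size. A PSL formula may need a vastly larger $E$. This is why the same construction gives two different lower bounds.

## 6 Conclusion

We have shown that, from few examples, minimal PSL formulas are easier to learn than minimal LTL formulas, unless NP $\subseteq$ QP. The former can be computed exactly in quasi-polynomial time. For the latter, the best approximation factor attainable in polynomial or quasi-polynomial time is $2^{(\log L)^{1/2\pm o(1)}}$.

These are worst-case results. The algorithms rely on shared subformulas being counted once, and the lower bounds use an unbounded number of propositions. We leave open whether the term $\log\ell$ can be removed from Proposition 1. This would make PSL learning polynomial for every fixed number of examples and propositions.

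## A Proofs regarding repetitions

*Proof of Lemma 1.* Since $\psi\,\mathsf U\,\chi$ is equivalent to $\chi\vee(\psi\wedge\mathsf X(\psi\,\mathsf U\,\chi))$, structural induction gives the following fact.

$(\ast)$ For a symbol $a$, the truth of $\varphi$ on $a\gamma$ is determined by $a$ and by which subformulas of $\varphi$ hold on $\gamma$.

(a) The first claim follows from $(\ast)$. If $x\equiv x'$ and $y\equiv y'$, then $xy\gamma\sim xy'\gamma\sim x'y'\gamma$, which gives the second.

(b) We show by induction on $s$ that a formula $\varphi$ of size at most $s$ has the same value on all words $w^k\gamma$ with $k\ge s$. This is clear for propositions. Otherwise, each proper subformula has the same value on all words $w^{k-1}\gamma$ with $k\ge s$. By $(\ast)$, its values at positions $0,\dots,|w|$ of $w^k\gamma$ do not depend on $k\ge s$. This settles $\neg$, $\vee$, and $\mathsf X$.

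Let $\varphi=\psi\,\mathsf U\,\chi$. If some position below $|w|$ satisfies $\chi\vee\neg\psi$, the first such position decides $\varphi$. Otherwise, $\varphi$ has the same value on $w^k\gamma$ and $w^{k-1}\gamma$ for every $k\ge s$.

(c) We use induction on formulas $\varphi$ of size at most $K$. By symmetry, it suffices to show that $x^\omega\models\varphi$ implies $y^\omega\models\varphi$. By the hypothesis and $(\ast)$, the words $xx^\omega$ and $xy^\omega$ agree on all proper subformulas at positions $0,\dots,|x|$. They also have the same first symbol. If $\varphi$ is an until formula, its first witness in $x^\omega$ lies below $|x|$ by periodicity. In every case, we get $xy^\omega\models\varphi$. Since $x\equiv y$, it follows that $yy^\omega\models\varphi$. ∎

## B Proofs regarding small PSL formulas

*Proof of Proposition 1.* Write $tt^k$ for a concatenation of $k$ copies of $tt$. By repeated doubling, it needs $O(1+\log k)$ nodes. Throughout this proof, we express $\mathsf X^k\varphi$ as $tt^{k+1}\mapsto\varphi$.

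Let $p$ be a proposition on which the words $\alpha,\beta$ differ, and let $d\le\ell^2$ be the product of their loop lengths. Put
$$\pi=\mathsf G(p\leftrightarrow\mathsf X^dp),\qquad\zeta=\neg\pi\wedge\mathsf X\pi.$$
In each of the two words, $\pi$ holds exactly from some position $t<n$ onward, which we call $t_\alpha$ or $t_\beta$. The formula $\zeta$ holds exactly at $t-1$, and nowhere if $t=0$.

For $1\le k\le n$, we construct a formula $\theta_k$ that holds at position $j$ if and only if $t-j=k$. Take the first primes, stopping as soon as their product exceeds $n$. There are $O(\log n/\log\log n)$ of them, and by Chebyshev's bounds each is $O(\log n)$. For each such prime $q$, let $k_q\in\{1,\dots,q\}$ be congruent to $k$ modulo $q$, and set
$$\theta_k=\bigwedge_q\neg\Big(\big((tt^q)^*\circ tt^{k_q}\big)\mapsto\neg\zeta\Big).$$
The conjunct for $q$ says that $t-j$ is positive and congruent to $k$ modulo $q$. By the Chinese remainder theorem, $\theta_k$ is as required.

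To bound its size, choose $b=O(\sqrt{\log n})$ such that $b^2$ exceeds all these primes. The expressions $tt^a$ and $tt^{ab}$ for $1\le a\le b$ need $O(b)$ nodes in total. Each $tt^q$ or $tt^{k_q}$ then needs at most one more concatenation. Thus, $\theta_k$ has size $O(\log n/\log\log n+\log\ell)$.

If $t_\alpha\ne t_\beta$, then $\theta_{\max(t_\alpha,t_\beta)}$ separates the words. Otherwise, let $t$ be the common value and $i$ the first position where the words differ on $p$. In both words, $p$ has period $d$ from $t$ onward, so $i<t+d$. If $i<t$, we use $\mathsf F(\theta_{t-i}\wedge p)$. If $i\ge t$, we use $\neg\pi\ \mathsf U\ (\pi\wedge\mathsf X^{i-t}p)$. Each of these formulas has the claimed size.

For the lower bound, consider the $2^{n-1}$ words $u\emptyset^\omega$ with $|u|=n-1$ over one proposition. Separating all pairs takes at least $n-1$ different formulas. There are only $s^{O(s)}$ formulas of size at most $s$, so some pair requires $s=\Omega(\log n/\log\log n)$. ∎

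## C Correctness of the LTL Learning Algorithm

*Proof of Lemma 3.* Abbreviate $\mathsf X_{\mu\vee\eta}$ by $\mathsf J$. This operator jumps from the start of a block to its end.

Suppose first that one segment has at most $2K$ blocks. If the numbers of blocks differ, counting solves the task. Otherwise, by (R1), the $i$-th blocks of $x$ and $y$ are $\not\approx$ for some $i\le2K$. They form a task with closing formula $\mu\vee\eta$, and a solution $\varphi$ converts to $\mathsf J^{i-1}\varphi$. This is outcome (a).

Now suppose that both segments have more than $2K$ blocks. Define
$$\eta_0=\eta,\qquad\eta_{i+1}=\mu\wedge\neg\eta\wedge\mathsf J\eta_i.$$
Among the inner positions and the end of either segment, $\eta_0$ holds exactly at the end. By induction, among the same positions, $\eta_i$ holds exactly at the start of the $i$-th block from the end, for $1\le i\le K$.

Split each segment into $2K+1$ pieces: its first $K$ blocks, its middle part, and its last $K$ blocks. By (R1), some two corresponding pieces are $\not\approx$. We reduce to these pieces as follows.

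| Pieces | Closed by | A solution $\varphi$ converts to | Outcome |
|---|---|---|---|
| $i$-th blocks | $\mu\vee\eta$ | $\mathsf J^{i-1}\varphi$ | (a) |
| middle parts | $\eta_K$ | $\mathsf J^{K}\varphi$ | (b) |
| $i$-th blocks from the end | $\mu\vee\eta$ | $\mathsf X_{\eta_i}\varphi$ | (a) |

Every case costs $O(K)$. ∎

*Proof of Lemma 4.* We use induction on the weight $W=|x||y|$.

*The first loop.* We have $|\mathcal D_j|\le4$, $|r_j|\le|x|/K$, and $|b|\le|y|$ for all $b\in\mathcal D_j$. So each round makes at most four recursive calls, on tasks of weight at most $W/K$.

The formula $\mu_{j+1}$ is equivalent to $\mu_j\wedge\kappa_j\wedge\neg\mathsf X_{\mu_j}\kappa_j$, so it never holds at two consecutive $\mu_j$-positions. If $x$ has $k\ge2K$ inner $\mu_j$-positions, it therefore has at most $\lceil k/2\rceil\le2k/3$ inner $\mu_{j+1}$-positions. The loop ends after $O(\log n)$ rounds.

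*The markers.* The formula $\mu_{j+1}$ implies $\nu_j$, which implies $\mu_j$. Hence, the corresponding partitions of $x$ and $y$ into blocks are nested. We need two further facts.

(i) *Within a $\nu_j$-block, $\kappa_j$ has the same value at all inner $\mu_j$-positions.* Indeed, if it differed at two consecutive ones, the first would be an inner $\nu_j$-position.

(ii) *A $\mu_{j+1}$-block consists of at most two $\nu_j$-blocks.* Suppose that it has inner $\nu_j$-positions $i<i'$. Neither satisfies $\mu_{j+1}$, so $\kappa_j$ fails at both. Then $\kappa_j$ holds at the first $\mu_j$-position after $i$, which therefore precedes $i'$. The last $(\mu_j\wedge\kappa_j)$-position before $i'$ is now an inner $\mu_{j+1}$-position, a contradiction.

*The second loop.* We claim that, whenever the condition in Step 4 is tested, the current task consists of a $\mu_j$-block of $x$ and a $\mu_j$-block of $y$. This holds after Step 3, because $x$ has at most $2K$ blocks at that point, which excludes outcome (b).

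Consider one iteration, after $j$ has been decreased, and assume that neither trimming solves the task. By (ii), trimming with $\nu_j$ has outcome (a), yielding $\nu_j$-blocks $\hat x$ and $\hat y$. If trimming with $\mu_j$ also has outcome (a), the claim is maintained. Otherwise, it yields the middle parts $x'$ of $\hat x$ and $y'$ of $\hat y$, and there are two cases.

*Case 1: $x'$ misses the center of $x$, or $y'$ misses the center of $y$.* Then $|x'|\le|x|/2$ or $|y'|\le|y|/2$. The new task has weight at most $W/2$, so the recursive call solves it.

*Case 2: both centers are contained.* The block $r_j$ is at most $K-1$ blocks away from the central $\mu_j$-block of $x$, and $\hat x$ extends $x'$ by $K$ blocks on each side. So $r_j$ starts at an inner position of $\hat x$. By (i), $\kappa_j$ holds at the start of every $\mu_j$-block of $\hat x$ other than the first. None of these blocks belongs to $\mathcal D_j$. They form an interval around $r_j$, and $\mathcal D_j$ contains the nearest foreign block on each side of $r_j$. Hence, none of them is foreign. In particular, all $\mu_j$-blocks of $x'$ are $\approx r_j$, and $\kappa_j$ holds at the start of $x'$.

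If $\kappa_j$ fails at the start of $y'$, it is a solution. Otherwise, by (i), it holds at the start of every $\mu_j$-block of $y'$, so none of these belongs to $\mathcal D_j$. They form an interval containing the central block of $y$, so none of them is foreign.

Both $x'$ and $y'$ are now concatenations of blocks that are $\approx r_j$. As $x'\not\approx y'$, their numbers of blocks differ by (R1), and the smaller number is below $K$ by (R2). Counting solves the task at cost $O(K)$.

*The last step.* If Step 5 is reached, the current segments are $\mu_0$-blocks, that is, single symbols. They are different, so some proposition is a solution.

*The cost.* Let $T(W)$ be the largest cost on tasks of weight at most $W$, with $T(W)=0$ for $W<1$. We have shown that
$$T(W)\le T(W/2)+O(\log n)\cdot\big(T(W/K)+K\big).$$
For $W\le n^2$, the first term vanishes after $O(\log n)$ expansions. Since $T$ is monotone, this gives $T(W)\le D\cdot(T(W/K)+K)$ for some $D=O(\log^2n)$ with $D\ge2$. At most $1+2\log_Kn$ expansions of this inequality yield $T(n^2)\le2K\,D^{1+2\log_Kn}$, as claimed. ∎

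*Proof of Lemma 2.* We maintain a formula $\mu$, initially $tt$, that holds at one or more loop positions of $\alpha$ or $\beta$. Each round proceeds as follows.

If $\mu$ holds at loop positions of only one word, return $\mathsf{GF}\mu$. Otherwise, cut both words at all positive $\mu$-positions. This splits each word into infinitely many *pieces*, which are segments closed by $\mu$. Let $r$ be a piece that starts at a loop position satisfying $\mu$. In each word $uv^\omega$, *select* the last piece that starts before $|uv|$ and is $\not\approx r$, if there is one. At most two calls of Algorithm 1 give a formula $\kappa$ that holds at the start of $r$ and fails at the starts of the selected pieces.

Suppose that $\mu\wedge\neg\kappa$ holds at some loop position. So does $\mu\wedge\kappa$, namely at the start of $r$. Replace $\mu$ by whichever of the two holds at fewer loop positions, and begin a new round. The number of loop positions satisfying $\mu$ at least halves, so there are $O(\log n)$ rounds.

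Otherwise, $\eta=\mu\wedge\mathsf G(\mu\to\kappa)$ holds at every $\mu$-position from $|u|$ onward, in both words. It therefore closes a prefix $x$ of $\alpha$ and a prefix $y$ of $\beta$, each of length at most $n$. If $x\not\approx y$, return a solution of $(x,y,\eta)$, which separates $\alpha$ and $\beta$. If $x\approx y$, report that no formula of size at most $K$ separates them.

To justify this report, we first show that every piece of $\alpha$ after $x$ is $\approx r$. Suppose that a piece starting at $i\ge|x|$ is not.

- If $i<|uv|$, the selected piece of $\alpha$ starts at a $\mu$-position that is at least $i$. There $\kappa$ fails, contradicting that $\eta$ holds at $|x|$.
- If $i\ge|uv|$, a copy of this piece starts at a loop position satisfying $\mu$. Then the selected piece also starts at such a position. This contradicts that $\mu\wedge\neg\kappa$ holds at no loop position.

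The sequence of pieces is ultimately periodic. Hence, $\alpha=xzw^\omega$ with $z\equiv r^a$ and $w\equiv r^b$ for some $a,b\ge1$. Lemma 1 gives $\alpha\sim xr^\omega$, and likewise $\beta\sim yr^\omega$. Since $x\equiv y$, we conclude that $\alpha\sim\beta$.

We solve $O(\log n)$ tasks in total, so Lemma 4 gives the size bound. For the running time, we store the values of each node on the first $|uv|$ positions of both words. Given these values and $\approx$, the work per created node is polynomial. ∎

*Proof of Theorem 2.* For each pair needed in Observation 1, apply Lemma 2 with $K=K_0,K_0+1,\dots$ until it returns a formula, where $K_0=\lceil2^{\sqrt{\log n\log\log n}}\rceil$. A consistent formula separates the pair, so this happens for some $K\le\max(K_0,\mathrm{opt}_{\mathrm{LTL}})\le K_0\cdot\mathrm{opt}_{\mathrm{LTL}}$. For $K\ge K_0$,
$$(c\log n)^{3+4\log_Kn}=2^{O(\sqrt{\log n\log\log n})},$$
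which gives the size bound. Two distinct examples differ at some position $i<n+n^2$ and are separated by a formula $\mathsf X^ip$. So $K$, and with it the running time, stays polynomial. ∎

*Proof of Corollary 1.* Let $K_0=\lceil L^{\delta/2}\rceil$. Try all formulas of size at most $K_0$ in order of size, which takes time $L^{O(K_0)}=2^{O(L^\delta)}$. If none is consistent, apply Lemma 2 with $K=K_0,K_0+1,\dots$. It returns a formula for some $K\le\mathrm{opt}_{\mathrm{LTL}}$, and $\log_Kn\le2/\delta$. Negating this formula if necessary proves the first claim.

Composing this algorithm with a polynomial-time reduction, for small enough $\delta$, would solve 3-SAT instances of size $N$ in time $2^{O(\sqrt N)}$. This contradicts ETH. ∎

## D Correctness of the Reductions

*Proof of Lemma 5.* Repeat conjuncts until every conjunction has exactly $2^d$ of them, and arrange each conjunction as a balanced binary tree. Replace each disjunct $g$ by $g\wedge g$. This turns $f$ into an equivalent formula of level $2d+1$. Disjunctions at level $d+1$ have at most $M$ disjuncts, and all others have one.

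The positive example is $w_f^+\emptyset^\omega$, and the negative example is $w_f^-\emptyset^\omega$. Suppose that the words of level $t-1$ have length at most $\lambda$ and that there are at most $k$ disjuncts at level $t$. Then the words of level $t$ have length at most $3Ek(2\lambda+2)+1\le13Ek\lambda$. So $|w_f^\pm|\le M(13E)^{2d+1}$, which gives the time bound.

*Property 1.* Define
$$\psi_0=\bigvee_{p\in Q}p,\qquad\psi_t=\neg e_t\ \mathsf U\ \big(a_t\wedge\mathsf X\psi_{t-1}\wedge\mathsf X_{b_t}\mathsf X\psi_{t-1}\big).$$
We claim the following for every formula $g$ of level $t$ and every infinite word $\gamma$: the word $w_g^-\gamma$ violates $\psi_t$, and $w_g^+\gamma$ satisfies $\psi_t$ if and only if $Q$ satisfies $g$.

This is clear for $t=0$. For $t>0$, the markers of level $t$ do not occur in words of lower levels. So $\psi_t$ holds exactly if, for some bracket $[x,y]$ before the first $e_t$, the formula $\psi_{t-1}$ holds at the starts of both $x$ and $y$. By induction, this never happens for $A_i$ or $C_i$, and it happens for $B_i$ exactly if $Q$ satisfies $g_i\wedge g_i'$. This proves the claim.

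Hence, $\psi_{2d+1}$ is consistent, and its size is $2|Q|+O(d)$. Taking all variables for $Q$ also shows that the two examples are distinct.

*Property 2.* Let $\varphi$ be $E$-stable, and let $Q$ be the set of variables occurring in it. For finite words, write $x\cong y$ if $\varphi$ separates no pair of words $zx\gamma$ and $zy\gamma$. This is a congruence with $w^E\cong w^{2E}$ for all $w$.

We show by induction on the level that $w_g^+\cong w_g^-$ whenever $Q$ does not satisfy $g$. If $g$ is a variable, it does not occur in $\varphi$, and we are done. Otherwise, for each $i$, the set $Q$ fails to satisfy $g_i$ or $g_i'$. In the first case $B_i\cong C_i$, and in the second case $B_i\cong A_i$. Either way, $A_i^EB_i^EC_i^E\cong A_i^EC_i^E$, and so $w_g^+\cong w_g^-$.

If $\varphi$ is consistent, then $w_f^+\not\cong w_f^-$, so $Q$ satisfies $f$. ∎

*Proof of Theorem 3.* We use the following result of Dinur and Safra [2004]. Given a conjunction of disjunctions of conjunctions of variables, of size $M$, it is NP-hard to approximate the least cardinality $q$ of a satisfying set within $2^{(\log M)^{1-\varepsilon}}$, for every fixed $\varepsilon>0$.

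Given such a formula, apply Lemma 5 with $E=M$ and $d=\lceil\log M\rceil$. This takes quasi-polynomial time, and $\log L=O(\log^2M)$. For large $M$, an algorithm as in the theorem returns a consistent formula of size
$$s\le2^{(\log L)^{1/2-\varepsilon}}(2q+c_0d)\le2^{O((\log M)^{1-2\varepsilon})}\,q\le2^{(\log M)^{1-\varepsilon}}q.$$

If $s\le M$, this formula is $E$-stable by Lemma 1, so its variables form a satisfying set of cardinality at most $s$. If $s>M$, the set of all variables is such a set. We have solved an NP-hard problem in time quasi-polynomial in $M$, so NP $\subseteq$ QP. ∎

*Proof of Theorem 4.* We need two facts about a PSL formula of size at most $s$.

First, it is $E(s)$-stable for a computable function $E$. Up to renaming propositions, there are finitely many such formulas, so we can compute a bound $g$ on the number of states of their Büchi automata. Finite words act on the states as binary relations, which form a monoid with at most $2^{g^2}$ elements. For $E(s)=(2^{g^2})!$, the words $w^{E(s)}$ and $w^{2E(s)}$ therefore induce the same relation. Exchanging one for the other once does not affect acceptance.

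Second, if the formula mentions $q$ propositions, then $s\ge2q-1$. Indeed, a syntax DAG with $s'$ nodes and at least $q$ leaves has at least $s'-1$ and at most $2(s'-q)$ edges.

We reduce from the multicolored clique problem, which is W[1]-hard for the parameter $k$ [Fellows et al., 2009]. Given a graph whose vertices are partitioned into classes $V_1,\dots,V_k$, it asks for a clique with one vertex in each class. We may assume that $k\geq2$ and that every two classes are joined by an edge.

Choose $R$, depending only on $k$, such that $2R-1>c_0d$ for $d=\lceil\log(k^2+2R)\rceil$. Give each vertex $v$ the variables $p_{v,1},\dots,p_{v,R}$, and let
$$f=\bigwedge_{i<j}\ \bigvee_{\substack{\text{edges }vv'\\ v\in V_i,\ v'\in V_j}}\ \bigwedge_{t\le R}(p_{v,t}\wedge p_{v',t}).$$
Apply Lemma 5 with $E=E(s)$, where $s=2kR+c_0d$. This takes time polynomial in the graph, times a computable function of $k$.

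If there is a multicolored clique, its $kR$ variables satisfy $f$, so $\mathrm{opt}_{\mathrm{PSL}}\le s$.

Conversely, suppose that a consistent PSL formula has size at most $s$. By the first fact and Lemma 5, its variables satisfy $f$. Call a vertex *full* if all its $R$ variables occur in the formula. Every two classes are then joined by an edge between full vertices. Since $s<2(k+1)R-1$, the second fact shows that at most $k$ vertices are full. Hence, each class has exactly one full vertex, and these vertices form a clique. ∎
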